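# A Short Convergence Proof for the Doubling Algorithm with a Generalized Transformation for $M$-Matrix Algebraic Riccati Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the doubling algorithm of Tang, Huang and Dong for the algebraic Riccati equation whose coefficients form a nonsingular $M$-matrix or an irreducible singular $M$-matrix. We give a short proof of their theorem that the algorithm is well defined, is monotone and satisfies a spectral bound on the error. The underlying transformation is split into linear factors, and one induction on the number of factors handles both the initial step and the doubling steps. The proof requires only $\alpha\ge\max_i A_{ii}$ and $\beta,\gamma\ge\max_i D_{ii}$ of the three parameters. This range contains the original choice. It also contains the value $\gamma=\max_i D_{ii}$, which minimizes the rate bound on the range and which the original analysis left open.

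**AMS subject classifications**: 15A24, 65F45

**Key words**: Algebraic Riccati equation, $M$-matrix, doubling algorithm, generalized transformation, star product.

## 1 Introduction

We are concerned with the Riccati equation

$$XCX-AX-XD+B=0 \tag{1.1}$$

and the dual equation

$$YBY-DY-YA+C=0. \tag{1.2}$$

The real matrices $A$ and $D$ have orders $m$ and $n$. Put

$$K=\begin{pmatrix}D&-C\\-B&A\end{pmatrix},\qquad \mathcal H=\begin{pmatrix}D&-C\\B&-A\end{pmatrix}.$$

*Throughout the paper, $K$ is a nonsingular $M$-matrix or an irreducible singular $M$-matrix.* Such equations occur in transport theory and in fluid queues, where one wants the minimal nonnegative solutions $\Phi$ of (1.1) and $\Psi$ of (1.2).

Doubling algorithms compute these solutions by repeatedly squaring, in implicit form, a rational function of $\mathcal H$. That function is a Cayley transformation for the SDA [8], a linear polynomial for the SDA-ss [3], and a two-parameter Cayley transformation for the ADDA [15]. Tang, Huang and Dong [14] proposed

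$$\mathcal P(\lambda)=\frac{(1-\lambda/\gamma)(\lambda-\beta)}{\lambda+\alpha} \tag{1.3}$$

and called the resulting algorithm the DAGT. Their main result [14, Theorems 3.1 and 4.1] states that the DAGT never breaks down, that its approximations increase and stay below $\Phi$ and $\Psi$, and that the errors satisfy (4.3) below. They take

$$\alpha=\alpha^*:=\max_i A_{ii},\qquad \beta=\beta^*:=\max_i D_{ii},\qquad \gamma=\gamma^*,$$

where $\gamma^*$ is the largest of six quantities. Two of these are $\alpha^{*2}/\beta^*$ and $\beta^{*2}/\alpha^*$, so $\gamma^*\ge\beta^*$. Their argument expands the numerator of (1.3) and estimates the resulting blocks and Schur complements in three lemmas. It then refers to [8] for the iteration. One of those lemmas does not hold as stated; see Example 5.1.

We prove the whole result for all parameters with

$$\alpha\ge\alpha^*,\qquad \beta\ge\beta^*,\qquad \gamma\ge\beta^*. \tag{1.4}$$

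The idea is to leave (1.3) factored. For one linear factor the required signs can be read off, and they are preserved under multiplication. The initial step is a product of three factors and a doubling step is a square, so the same argument covers both.

Breakdown is excluded by a single inequality, together with the fact that numerators and denominators are coprime. This argument makes no use of $\Phi$ and $\Psi$ and has no cases. By comparison, the analysis of the SDA at its extreme parameter in [7] uses $\rho(\Psi\Phi)<1$ for nonsingular $K$, and strict entrywise bounds on the iterates for singular $K$; see the discussion in [6, Section 4].

Several ingredients are known. The multiplication rule (3.2) is Redheffer's star product [13], and its connection with doubling is the semigroup property studied in [10]. Pencils are multiplied as linear relations in [1]. Nonnegativity and flux balance for stacked layers are classical in radiative transfer [4]. The closest counterpart for (1.1) is the work of Nguyen and Poloni [12], who exploit the stochasticity of the doubling iterates. Our single factors give the SDA-ss initialization and its dual. Disjointness of spectra is used in [11] to prove that $I-\Phi\Psi$ is invertible in a noncritical setting. Products of Cayley transformations with varying shifts appear in [9] under invertibility hypotheses. The error identities (4.5) are those of [8, 15].

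Section 2 collects the background. Section 3 contains the induction, and Section 4 deduces the convergence theorem and compares rates. An example follows in Section 5.

**Notation.** Inequalities between matrices or vectors are entrywise, and $\rho(\cdot)$ is the spectral radius. An $M$-matrix is a matrix $sI-X$ with $X\ge0$ and $s\ge\rho(X)$. It is nonsingular exactly when $s>\rho(X)$. Column vectors in $\mathbb R^{n+m}$ are split as $z=(x;y)$ and $z'=(x';y')$, with $x,x'\in\mathbb R^n$. We take $\|\cdot\|$ to be the 1-norm. The bounds (4.3) do not depend on this choice.

## 2 Admissible transformations and two lemmas

We use the following textbook facts [2].

**Lemma 2.1.**

*(a) A square matrix $X\ge0$ has a nonnegative eigenvector for the eigenvalue $\rho(X)$.*

*(b) Principal submatrices of $M$-matrices are $M$-matrices, and nonsingular $M$-matrices have nonnegative inverses. In particular, $(tI+X)^{-1}\ge0$ if $X$ is an $M$-matrix and $t>0$.*

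*(c) The diagonal of $K$ is positive, and $w^\top K\ge0$ for some $w=(u;v)>0$.*

The only result on Riccati equations that we need is Guo's existence theorem [5]; see also [6, Theorem 2 and Corollary 3].

**Lemma 2.2.** *The minimal nonnegative solutions $\Phi$ and $\Psi$ exist, and $R=D-C\Phi$ and $S=A-B\Psi$ are $M$-matrices.*

In terms of $R$ and $S$, the two Riccati equations read

$$\mathcal H\begin{pmatrix}I\\ \Phi\end{pmatrix}=\begin{pmatrix}I\\ \Phi\end{pmatrix}R,\qquad \mathcal H\begin{pmatrix}\Psi\\ I\end{pmatrix}=-\begin{pmatrix}\Psi\\ I\end{pmatrix}S. \tag{2.1}$$

**Definition 2.1.** A rational function $f$ is *admissible* if it is a product of one or more factors of the forms

$$1-\lambda/t\quad(t\ge\beta^*),\qquad (1+\lambda/t)^{-1}\quad(t\ge\alpha^*).$$

Write $f=p_f/q_f$ in lowest terms, with $p_f(0)=q_f(0)=1$. The notation $z\xrightarrow{f}z'$ means

$$p_f(\mathcal H)z=q_f(\mathcal H)z'.$$

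Let $f$ and $g$ be admissible. The zeros of $p_g$ are positive and those of $q_f$ are negative, so $ap_g+bq_f=1$ for some polynomials $a,b$. Hence

$$p_g(\mathcal H)z=q_f(\mathcal H)z=0\quad\Longrightarrow\quad z=0. \tag{2.2}$$

For $g=f$, the same identity shows that the block row $\big(p_f(\mathcal H)\ \ {-q_f(\mathcal H)}\big)$ has full row rank. Therefore

$$\dim\{(z,z'):z\xrightarrow{f}z'\}=n+m. \tag{2.3}$$

## 3 The nonnegative form of an admissible transformation

We show that the relation $z\xrightarrow{f}z'$ can always be solved for $x'$ and $y$, with nonnegative coefficients.

**Theorem 3.1.** *For every admissible $f$ there are unique matrices $E_f,F_f,G_f,H_f\ge0$ such that*

$$z\xrightarrow{f}z'\quad\Longleftrightarrow\quad x'=E_fx+G_fy',\quad y=H_fx+F_fy'. \tag{3.1}$$

*If $f$ and $g$ are admissible, then $\rho(G_fH_g)=\rho(H_gG_f)<1$ and*

$$\begin{aligned}
E_{fg}&=E_g(I-G_fH_g)^{-1}E_f, & G_{fg}&=G_g+E_g(I-G_fH_g)^{-1}G_fF_g,\\
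F_{fg}&=F_f(I-H_gG_f)^{-1}F_g, & H_{fg}&=H_f+F_f(I-H_gG_f)^{-1}H_gE_f.
\end{aligned} \tag{3.2}$$

*Proof.* Uniqueness is clear, since $x$ and $y'$ are free in (3.1). With $w=(u;v)$ from Lemma 2.1(c), define the flux $\ell(z)=u^\top x-v^\top y$. Note that

$$\ell(\mathcal Hz)=w^\top Kz\ge0\qquad\text{for } z\ge0.$$

We prove (3.1) by induction on the number of factors, together with the statement

$$z\xrightarrow{f}z',\quad z,z'\ge0\quad\Longrightarrow\quad \ell(z')\le\ell(z). \tag{3.3}$$

*Step 1: one factor.* For $f=1-\lambda/t$ the relation is $z-z'=\mathcal Hz/t$, that is,

$$y=(tI+A)^{-1}(Bx+ty'),\qquad tx'=(tI-D)x+Cy.$$

For $f=(1+\lambda/t)^{-1}$ it is $z-z'=\mathcal Hz'/t$, that is,

$$x'=(tI+D)^{-1}(tx+Cy'),\qquad ty=Bx'+(tI-A)y'.$$

All coefficients are nonnegative. In each case, substituting the first equation into the second gives (3.1), and applying $\ell$ to $z-z'$ gives (3.3).

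*Step 2: no breakdown.* Let $f$ and $g$ satisfy (3.1), with nonnegative matrices, and (3.3). Suppose that $\mu=\rho(G_fH_g)\ge1$. Choose a nonzero $x\ge0$ with $G_fH_gx=\mu x$, and put $y=H_gx$. By (3.1),

$$(0;F_fy)\xrightarrow{f}(\mu x;y),\qquad (x;y)\xrightarrow{g}(E_gx;0).$$

Applying (3.3) to both relations gives

$$0\le u^\top E_gx\le u^\top x-v^\top y\le\mu u^\top x-v^\top y\le-v^\top F_fy\le0.$$

Since $u,v>0$, this forces $\mu=1$, $E_gx=0$ and $F_fy=0$. Thus the nonzero vector $z=(x;y)$ satisfies $0\xrightarrow{f}z\xrightarrow{g}0$, contrary to (2.2). Hence $\rho(H_gG_f)=\rho(G_fH_g)<1$, and the inverses in (3.2) exist and are nonnegative.

*Step 3: the product.* Keep $f$ and $g$ as in Step 2. For arbitrary $x$ and $y'$, the system

$$\hat x=E_fx+G_f\hat y,\qquad \hat y=H_g\hat x+F_gy'$$

has the unique solution

$$\hat x=(I-G_fH_g)^{-1}(E_fx+G_fF_gy'),\qquad \hat y=(I-H_gG_f)^{-1}(H_gE_fx+F_gy').$$

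Put $\hat z=(\hat x;\hat y)$, $x'=E_g\hat x+G_gy'$ and $y=H_fx+F_f\hat y$. Then $z\xrightarrow{f}\hat z\xrightarrow{g}z'$. Polynomials in $\mathcal H$ commute, so $z\xrightarrow{fg}z'$.

The pairs $(z,z')$ constructed in this way form a space of dimension $n+m$. By (2.3), they are all the pairs with $z\xrightarrow{fg}z'$. This proves (3.1) for $fg$, with the nonnegative coefficients (3.2). If $z,z'\ge0$, then $\hat z\ge0$, and so $\ell(z')\le\ell(\hat z)\le\ell(z)$. This proves (3.3) for $fg$ and completes the induction. $\square$

## 4 The algorithm and its convergence

Write the numerator and denominator of (1.3), evaluated at $\mathcal H$, as

$$M=(I-\mathcal H/\gamma)(\mathcal H-\beta I)=(M_1\ \ M_2),\qquad L=\mathcal H+\alpha I=(L_1\ \ L_2),$$

where $M_1$ and $L_1$ have $n$ columns.

**Algorithm 4.1** (DAGT [14]). Set

$$\begin{pmatrix}E_0&-G_0\\-H_0&F_0\end{pmatrix}=(L_1\ \ M_2)^{-1}(M_1\ \ L_2). \tag{4.1}$$

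For $k\ge0$, compute

$$\begin{aligned}
E_{k+1}&=E_k(I-G_kH_k)^{-1}E_k, & G_{k+1}&=G_k+E_k(I-G_kH_k)^{-1}G_kF_k,\\
F_{k+1}&=F_k(I-H_kG_k)^{-1}F_k, & H_{k+1}&=H_k+F_k(I-H_kG_k)^{-1}H_kE_k.
\end{aligned} \tag{4.2}$$

Formula (3.22) of [14] is (4.1) with $(L_1\ \ M_2)$ and $(M_1\ \ L_2)$ both multiplied on the left by $\gamma\,\mathrm{diag}(I,-I)$. The initial matrices are therefore the same.

The errors are governed by

$$P=(I-R/\gamma)(R-\beta I)(R+\alpha I)^{-1},\qquad Q=(S-\alpha I)(S+\beta I)^{-1}(I+S/\gamma)^{-1}.$$

Since $R\le D\le\beta^*I$ and $S\le A\le\alpha^*I$, Lemmas 2.1(b) and 2.2 give $P\le0$ and $Q\le0$ under (1.4).

**Theorem 4.1.** *Let $K$ be a nonsingular $M$-matrix or an irreducible singular $M$-matrix, and let $\alpha,\beta,\gamma$ satisfy (1.4). Then the following hold.*

*(a) Algorithm 4.1 is well defined, and $I-G_kH_k$ and $I-H_kG_k$ are nonsingular $M$-matrices for all $k\ge0$.*

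*(b) $E_0,F_0\le0$, and $E_k,F_k\ge0$ for $k\ge1$.*

*(c) $0\le H_k\le H_{k+1}\le\Phi$ and $0\le G_k\le G_{k+1}\le\Psi$ for all $k\ge0$.*

*(d) The errors satisfy*

$$\limsup_{k\to\infty}\|\Phi-H_k\|^{1/2^k}\le\rho(P)\rho(Q),\qquad \limsup_{k\to\infty}\|\Psi-G_k\|^{1/2^k}\le\rho(P)\rho(Q). \tag{4.3}$$

*Proof.* By (1.4), the function

$$f=(1-\lambda/\gamma)(1-\lambda/\beta)(1+\lambda/\alpha)^{-1}$$

is admissible, and $M=-\beta p_f(\mathcal H)$, $L=\alpha q_f(\mathcal H)$. Let $c=-\beta/\alpha$. For $k\ge0$, put $N=2^k$ and $g=f^N$, and *define*

$$E_k=c^NE_g,\qquad F_k=c^{-N}F_g,\qquad G_k=G_g,\qquad H_k=H_g.$$

The equation $M^Nz=L^Nz'$ says that $c^Nz\xrightarrow{g}z'$. So (3.1) gives

$$M^Nz=L^Nz'\quad\Longleftrightarrow\quad x'=E_kx+G_ky',\quad y=H_kx+F_ky'. \tag{4.4}$$

For $k=0$, the left side is the linear system

$$(L_1\ \ M_2)\begin{pmatrix}x'\\-y\end{pmatrix}=(M_1\ \ L_2)\begin{pmatrix}x\\-y'\end{pmatrix},$$

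and the right side gives its unique solution for every $x,y'$. Hence $(L_1\ \ M_2)$ is nonsingular and (4.1) holds. Theorem 3.1, applied to the product $g\cdot g$, gives $\rho(G_kH_k)=\rho(H_kG_k)<1$ and (4.2). The matrices just defined are therefore the iterates of the algorithm. This proves (a) and (b), and (3.2) shows that $0\le H_k\le H_{k+1}$ and $0\le G_k\le G_{k+1}$.

Next, (2.1) gives

$$M^N\begin{pmatrix}I\\ \Phi\end{pmatrix}=L^N\begin{pmatrix}I\\ \Phi\end{pmatrix}P^N,\qquad M^N\begin{pmatrix}\Psi\\ I\end{pmatrix}Q^N=L^N\begin{pmatrix}\Psi\\ I\end{pmatrix}.$$

Applying (4.4) column by column, we obtain

$$\begin{aligned}
E_k&=(I-G_k\Phi)P^N, & \Phi-H_k&=F_k\Phi P^N,\\
F_k&=(I-H_k\Psi)Q^N, & \Psi-G_k&=E_k\Psi Q^N.
\end{aligned} \tag{4.5}$$

The matrices $E_k,F_k,P^N,Q^N$ are all nonpositive for $k=0$ and all nonnegative for $k\ge1$. Consequently,

$$\begin{aligned}
0&\le\Phi-H_k=(I-H_k\Psi)Q^N\Phi P^N\le Q^N\Phi P^N,\\
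0&\le\Psi-G_k=(I-G_k\Phi)P^N\Psi Q^N\le P^N\Psi Q^N.
\end{aligned}$$

This completes (c). Taking norms and using Gelfand's formula $\|X^N\|^{1/N}\to\rho(X)$ gives (d). $\square$

The choice $(\alpha,\beta,\gamma)=(\alpha^*,\beta^*,\gamma^*)$ yields Theorems 3.1 and 4.1 of [14]. In particular, equations (3.6) and (3.7) of that paper are (4.5) with $k=0$.

The proof of the main result is now complete. We add two supplements. The first recovers the rate formula of [14, Theorem 4.2] without a reduction to irreducible matrices. (That theorem is stated with $A-\Phi C$, which has the same eigenvalues as $S$ by [6, Theorem 6 and Corollary 7].)

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, let $\lambda_R$ and $\lambda_S$ be the smallest real eigenvalues of $R$ and $S$. Then*

$$r:=\rho(P)\rho(Q)=\frac{\alpha-\lambda_S}{\alpha+\lambda_R}\cdot\frac{\beta-\lambda_R}{\beta+\lambda_S}\cdot\frac{\gamma-\lambda_R}{\gamma+\lambda_S}. \tag{4.6}$$

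*If $R$ and $S$ are both singular, then $r=1$. Otherwise $r<1$, and $r$ is nondecreasing in each parameter, and strictly increasing where all inequalities in (1.4) are strict.*

*Proof.* By Lemma 2.1(a), $\rho(\beta^*I-R)=\beta^*-\lambda_R$. Thus $0\le\lambda_R\le\beta^*$, and every eigenvalue $\lambda$ of $R$ lies in the disc $|\beta^*-\lambda|\le\beta^*-\lambda_R$. On this disc,

$$|t-\lambda|\le t-\lambda_R\quad(t\ge\beta^*),\qquad |t+\lambda|\ge t+\lambda_R\quad(t>0),$$

with equality at $\lambda=\lambda_R$. The same holds for $S$, with $\alpha^*$ in place of $\beta^*$. Hence

$$\rho(P)=\frac{(\gamma-\lambda_R)(\beta-\lambda_R)}{\gamma(\alpha+\lambda_R)},\qquad \rho(Q)=\frac{\gamma(\alpha-\lambda_S)}{(\beta+\lambda_S)(\gamma+\lambda_S)},$$

which gives (4.6). Each factor in (4.6) equals $1-(\lambda_R+\lambda_S)/d$, where $d$ is its denominator. Each is nonnegative, and is positive when (1.4) is strict. The remaining assertions follow. $\square$

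The product $r_{\rm adda}$ of the first two factors in (4.6) is the rate bound for the ADDA with the same $\alpha$ and $\beta$ [15].

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, $r\le r_{\rm adda}$. The inequality is strict unless $r_{\rm adda}=0$ or both $R$ and $S$ are singular. Over the range (1.4), $r$ is minimized at $(\alpha,\beta,\gamma)=(\alpha^*,\beta^*,\beta^*)$.*

The second supplement concerns the critical case $r=1$, where (4.3) does not imply convergence. For the SDA, this case is treated in [7].

**Theorem 4.3.** *Under the assumptions of Theorem 4.1, $H_k\to\Phi$ and $G_k\to\Psi$, even if $r=1$.*

*Proof.* If $(z,z')$ satisfies (4.4), then so does $(\mathcal Hz,\mathcal Hz')$. Apply this column by column to $z=(I;H_k)$, $z'=(E_k;0)$, and to $z=(0;F_k)$, $z'=(G_k;I)$. The result is

$$\begin{aligned}
H_kCH_k-AH_k-H_kD+B&=F_kBE_k,\\
G_kBG_k-DG_k-G_kA+C&=E_kCF_k.
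\end{aligned}$$

For $h=1-\lambda/\gamma$, Step 1 in the proof of Theorem 3.1 gives $B=(\gamma I+A)H_h$ and $C=G_h(\gamma I+A)$. Splitting off the factor $h$ from $f^N$, on either side, in (3.2) gives $H_h\le H_k$ and $G_h\le G_k$. Since $A\le\alpha I$, it follows that $B\le(\alpha+\gamma)H_k$ and $C\le(\alpha+\gamma)G_k$. The inverses in (4.2) are at least $I$, so for $k\ge1$,

$$0\le F_kBE_k\le(\alpha+\gamma)(H_{k+1}-H_k),\qquad 0\le E_kCF_k\le(\alpha+\gamma)(G_{k+1}-G_k).$$

By Theorem 4.1(c), both sequences $H_k$ and $G_k$ converge, so the residuals tend to zero. The limits are nonnegative solutions of (1.1) and (1.2), bounded above by $\Phi$ and $\Psi$. By minimality, they equal $\Phi$ and $\Psi$. $\square$

## 5 An example

**Example 5.1.** The following data, used in [14, Example 5.1], can be treated by hand. Let $J$ be the $2\times2$ matrix of ones, and take

$$D=\begin{pmatrix}3&-1\\-1&3\end{pmatrix},\qquad C=J,\qquad A=\tfrac32D,\qquad B=\tfrac32J.$$

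Then $\alpha^*=9/2$, $\beta^*=3$, $\Phi=J/2$, $\Psi=J/3$, $\lambda_R=0$ and $\lambda_S=1$. With $\alpha=\alpha^*$ and $\beta=\beta^*$, formula (4.6) gives the following bounds.

| Method | Rate bound |
|---|---|
| ADDA | $7/12\approx0.583$ |
| DAGT with $\gamma=\gamma^*=27/4$, as in [14] | $63/124\approx0.508$ |
| DAGT with $\gamma=\beta^*=3$ | $7/16\approx0.438$ |

The example also shows why it helps to keep the numerator factored. Lemma 3.3 of [14] asserts that $\gamma\,\mathrm{diag}(I,-I)(M_1\ \ L_2)\le0$ for all sufficiently large $\gamma$. The leading block of this matrix is

$$CB-(\gamma I-D)(\beta^*I-D),$$

and here its diagonal entries equal $2$ for every $\gamma$. So that sign condition fails, although the initial matrices (4.1) have the required signs by Theorem 4.1.

## 6 Conclusions

For a nonsingular or irreducible singular $M$-matrix $K$, the convergence theorem for the DAGT follows from one fact: the nonnegative form (3.1) is preserved when admissible transformations are multiplied. The argument needs only (1.4), so the six lower bounds on $\gamma$ in [14] can be replaced by $\gamma\ge\max_iD_{ii}$.

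## References

[1] P. Benner and R. Byers, *An arithmetic for matrix pencils: theory and new algorithms,* Numer. Math., 103 (2006), pp. 539–573.

[2] A. Berman and R. J. Plemmons, Nonnegative Matrices in the Mathematical Sciences, SIAM, Philadelphia, 1994.

[3] D. A. Bini, B. Meini and F. Poloni, *Transforming algebraic Riccati equations into unilateral quadratic matrix equations,* Numer. Math., 116 (2010), pp. 553–578.

[4] I. P. Grant and G. E. Hunt, *Discrete space theory of radiative transfer. II. Stability and non-negativity,* Proc. Roy. Soc. London Ser. A, 313 (1969), pp. 199–216.

[5] C.-H. Guo, *Nonsymmetric algebraic Riccati equations and Wiener–Hopf factorization for M-matrices,* SIAM J. Matrix Anal. Appl., 23 (2001), pp. 225–242.

[6] C.-H. Guo, *On algebraic Riccati equations associated with M-matrices,* Linear Algebra Appl., 439 (2013), pp. 2800–2814.

[7] C.-H. Guo, B. Iannazzo and B. Meini, *On the doubling algorithm for a (shifted) nonsymmetric algebraic Riccati equation,* SIAM J. Matrix Anal. Appl., 29 (2007), pp. 1083–1100.

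[8] X.-X. Guo, W.-W. Lin and S.-F. Xu, *A structure-preserving doubling algorithm for nonsymmetric algebraic Riccati equation,* Numer. Math., 103 (2006), pp. 393–412.

[9] Z.-C. Guo and X. Liang, *Flexible fixed-point iteration and its applications for nonsymmetric algebraic Riccati equations,* arXiv:2509.25942.

[10] M. M. Lin and C.-Y. Chiang, *On the semigroup property for some structured iterations,* arXiv:1811.00758.

[11] D. Lu and C.-H. Guo, *A note on algebraic Riccati equations associated with reducible singular M-matrices,* arXiv:1503.07226.

[12] G. T. Nguyen and F. Poloni, *Componentwise accurate fluid queue computations using doubling algorithms,* Numer. Math., 130 (2015), pp. 763–792.

[13] R. Redheffer, *On the relation of transmission-line theory to scattering and transfer,* J. Math. and Phys., 41 (1962), pp. 1–41.

[14] B. Tang, Y. Huang and N. Dong, *Doubling algorithm for nonsymmetric algebraic Riccati equations based on a generalized transformation,* Adv. Appl. Math. Mech., 10 (2018), pp. 1327–1343.

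[15] W.-G. Wang, W.-C. Wang and R.-C. Li, *Alternating-directional doubling algorithm for M-matrix algebraic Riccati equations,* SIAM J. Matrix Anal. Appl., 33 (2012), pp. 170–194.
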